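# Overlap late: what a multi-cohort design can and cannot establish

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal discovery from overlapping cohorts is meant to reveal relations between variables that no single cohort measures together. We ask which relations a given design could ever establish, knowing only which cohort measures what, and when. The answer depends on the timing of the overlaps. To establish that $a$ causes $b$, some chain of overlaps must join them without going back to a time before $a$. To establish a direct effect, the chain must not go back to a time before $b$. We prove that these conditions are always necessary, and that they are sufficient in connected designs with enough variables. For such designs we characterise every establishable claim about a chosen set of variables. We also determine how many variables two cohorts must share so that any causal diagram involving $k$ variables of the later cohort can be established. No number suffices if the shared variables come first. Exactly $k+1$ are needed if they lie in between, and only $3\log_3k+O(1)$ if they come last.

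**Keywords:** causal discovery, latent variables, multi-cohort studies, study design, tiered orderings

## 1. Introduction

This paper studies the limits of constraint-based causal discovery from overlapping, temporally ordered datasets. The IOD algorithm (Tillman and Spirtes, 2011) lists the equivalence classes of graphs that agree with the conditional independencies of every dataset. Bang and Didelez (2025) add a tiered ordering of the variables. Their tiered IOD (tIOD) algorithm is intended for learning pathways that extend over more of the life course than any one cohort covers.

A conclusion is warranted only if it holds in every graph that fits the data. Whether this happens depends on the true graph, but also on the design, which is known in advance. We therefore ask: **which conclusions can a design support, if the data turn out as favourably as possible?** A conclusion outside this range cannot be reached from the independence models, however large the cohorts are.

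Bang and Didelez show that two variables can be separated, if at all, by variables in their past. For linking datasets we find the opposite. Cohorts that share only earlier variables can never establish a causal relation between their other variables. Cohorts that share only later variables can establish any causal diagram on a chosen set of variables. They need exponentially fewer shared variables to do so than cohorts that overlap at an intermediate age.

### 1.1 Related work

Mayo-Wilson (2011, 2014) shows that some causal structures cannot be distinguished unless all variables are measured together, and studies how much is lost by measuring small subsets. We fix an arbitrary tiered design and ask whether *any* structure allows a given conclusion.

The closest positive results concern particular patterns in the data. Tsamardinos et al. (2012) infer a dependence between two variables that are never measured together, from the fact that each separates the same pair of shared variables. Schkoda et al. (2025) give conditions for excluding or determining an edge between two such variables when all other variables are shared. Triantafillou and Tsamardinos (2015) compute the invariant features of given data with a SAT solver. Our constructions extend the observation of Tsamardinos et al. to arbitrary chains of datasets and arbitrary diagrams, and we prove matching impossibility results. We know of no earlier characterisation of this kind, with or without tiers.

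In epidemiology, cohorts have been joined by matching on mediators and confounders under an assumed graph (Kezios et al., 2024), and by fusing estimated graphs (Li et al., 2026).

### 1.2 Overview

Section 2 describes multi-cohort designs, and Section 3 defines establishable claims. Section 4 gives limits that hold for every design, and Section 5 shows that they are attained. Section 6 treats the size of the overlap, and Section 7 discusses the assumptions. Terminology is collected in Appendix A and proofs in Appendix B.

## 2. Multi-cohort designs

Suppose that one study records childhood exposures and another records health in midlife. The two may share variables recorded at birth, or in adolescence, or in old age through a common registry. These three designs differ only in the timing of the overlap.

**Definition 1 (Design).** A *design* consists of variable sets $V_1,\dots,V_n$ with union $V$, and a tiered ordering $\tau:V\to\{1,\dots,T\}$.

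- A set of variables is *co-measured* if it lies in some $V_i$.
- A *chain* is a sequence of variables in which consecutive members are co-measured.
- The design is *connected* if any two variables are joined by a chain.
- A *block* is a maximal set of variables that have the same tier and belong to the same datasets.

A block is typically a questionnaire module or a laboratory panel taken at one age. The next example shows how a late overlap carries information about earlier variables.

**Example 1.** Let the true graph have the edges
$$i\to a\leftarrow i',\qquad a\to y',\qquad a\to b\to y,$$
and let $V_1=\{i,i',a,y,y'\}$ and $V_2=\{b,y,y'\}$. The first dataset contains two Y-structures (Mani et al., 2006), which show that $a$ causes both $y$ and $y'$. The second shows that $y\perp y'\mid b$. Hence $b$ lies on a directed path from $a$ to $y$ or to $y'$. In either case $a$ causes $b$, although the datasets share nothing that lies between $a$ and $b$.

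## 3. Establishable claims

A *diagram* is an acyclic directed mixed graph. It is *tiered* if $\tau(a)\le\tau(b)$ for each edge $a\to b$. We write $G_W$ for the latent projection of $G$ onto $W$. As in Bang and Didelez (2025), we assume a single underlying graph, faithfulness, no selection bias and oracle knowledge of the independencies in each dataset.

**Definition 2 (Establishable claim).** Two diagrams on $V$ *match* if they have the same m-separations within each $V_i$. A *claim* about $W\subseteq V$ is a set $\Phi$ of diagrams on $W$. A tiered diagram $G$ on $V$ *establishes* $\Phi$ if $G'_W\in\Phi$ for every tiered diagram $G'$ matching $G$. The claim is *establishable* if some tiered diagram establishes it. A diagram $H$ is establishable if $\{H\}$ is.

We say that $a$ *causes* $b$ if there is a directed path from $a$ to $b$. It does so *directly* if the diagram on $V$ contains $a\to b$.

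**Remark.** Every maximal ancestral graph (MAG) is a diagram, and every diagram has a MAG with the same separations and ancestral relations. So a claim about causation or independence is established exactly when it holds in all MAGs that fit the datasets and the tiers. These are the MAGs that the tIOD algorithm aims to represent. We use diagrams because an edge of a MAG need not be a direct effect.

Two relations, both determined by the design alone, govern the answer.

**Definition 3 (Reach).** Let $a,b\in V$ with $\tau(a)\le\tau(b)$.

- We write $a\preceq b$ if there is a chain from $a$ to $b$ whose members all have tier at least $\tau(a)$.
- We write $a\rightsquigarrow b$ if there is a chain from $a$ to $b$ whose members after the first all have tier at least $\tau(b)$.

Neither relation holds if $\tau(a)>\tau(b)$. Two variables are *incomparable* if neither $a\preceq b$ nor $b\preceq a$.

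Equivalently, $a\rightsquigarrow b$ means that $\tau(a)\le\tau(b)$ and $a$ is co-measured with some $y$ such that $b\preceq y$. Both relations can be read off from the connected components of $\{v:\tau(v)\ge t\}$, for $t=1,\dots,T$.

For a total order these relations are familiar from sparse matrix factorisation. If the variables are eliminated from last to first, then $\rightsquigarrow$ gives the filled graph (Rose et al., 1976) and $\preceq$ gives the elimination tree (Liu, 1990).

## 4. The limits of a design

**Proposition 1.** In any design, every tiered diagram $G$ on $V$ is matched by a tiered diagram $G^*$ such that

1. every directed edge $a\to b$ of $G^*$ satisfies $a\rightsquigarrow b$, and
2. $G^*$ contains $a\leftrightarrow b$ for every incomparable pair $a,b$.

The proof, in Appendix B, rebuilds $G$ one variable at a time from suitable latent projections. It then adds confounding that no dataset can see.

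Thus, whatever the data, one of the MAGs that fit them joins every incomparable pair by a bidirected edge. For such a pair one can never establish causation, independence given any set, or the absence of confounding.

**Example 2.** Let each cohort measure all variables in an interval of tiers, and let the design be connected. Then $a\preceq b$ whenever $\tau(a)\le\tau(b)$. However, $a\rightsquigarrow b$ holds only if $a$ and $b$ are co-measured, because an interval containing $a$ and a variable no earlier than $b$ also contains $b$. Such a design can never establish a direct effect that no single cohort spans.

## 5. Attaining the limits

A converse to Proposition 1 needs some assumption on the number of variables. For instance, if every dataset has two variables, then every diagram is matched by one with only bidirected edges. For causation, three variables per block are enough.

**Proposition 2.** Let every block have at least three variables, and let $a$ and $b$ lie in different blocks. The claim that $a$ causes $b$ is establishable if and only if $a\preceq b$.

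**Proposition 3.** Let the design be connected, let every block have at least $58$ variables, and let $a\neq b$. The claim that $a$ causes $b$ directly is establishable if and only if $a\rightsquigarrow b$.

The next result covers all claims at once.

**Definition 4 (Normal diagram).** A diagram on $W\subseteq V$ is *normal* if each of its directed edges $a\to b$ satisfies $a\preceq b$, and each incomparable pair in $W$ is joined by a bidirected edge.

**Proposition 4.** Let the design be connected, let $W\subseteq V$, and let every block have at least $58\,T|W|^2$ variables. A claim about $W$ is establishable if and only if it contains a normal diagram. In particular, the establishable diagrams on $W$ are exactly the normal ones.

Propositions 2–4 are proved in Appendix B. The main device is a tree with three directed legs leaving a variable $u$. The fact that $u$ is the branching point can be passed from each dataset to the next, both forwards and backwards in time. Such trees supply a variable with instruments and proxies in datasets that do not measure it.

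For $a\neq b$ with $\tau(a)\le\tau(b)$, in a connected design with blocks of size at least $232\,T$, we obtain three levels.

| Claim | Establishable exactly when a chain joins $a$ and $b$ through variables measured |
|---|---|
| $a$ and $b$ are dependent; $a$ does not cause $b$ | at any time |
| $a$ causes $b$; $a$ and $b$ are independent; $a$ and $b$ are unconfounded | no earlier than $a$ |
| $a$ causes $b$ directly | no earlier than $b$ |

In the three designs of Section 2, overlap at birth gives the first level, overlap in adolescence gives the first two, and overlap in old age gives all three.

**Remark.** The sufficiency proofs never use that the competing diagram $G'$ is tiered. The same conclusions would therefore follow from the original IOD algorithm. For these designs, tiered knowledge does not enlarge the set of establishable claims, although it may allow more true graphs to establish a given claim. For $T=1$, Proposition 4 says that a connected design with large blocks can establish every diagram on $W$.

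## 6. Timing and size of the overlap

Shared variables must be harmonised across studies, so their number matters. Consider two cohorts $V_1=A\cup S$ and $V_2=B\cup S$, where $A$, $B$ and $S$ are three distinct tiers and $A$ precedes $B$. Let $W$ consist of at least two variables of $A$ and exactly $k\ge2$ variables of $B$.

Let $s^*$ be the least size of $S$ for which every tiered diagram on $W$ is establishable once $A$ and $B$ are large enough.

**Proposition 5.**

1. If $S$ precedes $A$, then no size suffices.
2. If $S$ lies between $A$ and $B$, then $s^*=k+1$.
3. If $S$ follows $B$, then $3\log_3k\le s^*\le3\lceil\log_3(k+1)\rceil$.

The upper bounds need only $O(|W|^2)$ variables in $A$ and $B$.

The proof is in Appendix B. An intermediate overlap has to carry the effects themselves, which takes one shared variable per target. A late overlap only has to tell the targets apart, and a code can do that.

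Similar codes are used for choosing experiments (Eberhardt et al., 2005). The constant in part 3 comes from the bound of Moon and Moser (1965) on maximal cliques, as it does in Katona's problem on separating covers (see Vatter, 2011).

**Example 3.** For $k=80$, an intermediate overlap needs exactly $81$ variables, while a late overlap needs exactly $12$.

## 7. Discussion

We have characterised what a tiered design with large blocks can establish, and shown that late overlaps are the most valuable. Harmonising baseline covariates alone cannot yield causal conclusions between later variables of different cohorts. Linking the cohorts to common late outcomes can.

The two directions of our results have different practical status. The impossibility results hold for every true graph and need no assumption on block sizes, so they can rule out a research aim before data are collected. The possibility results show that no further restriction follows from the design. Their true graphs are built for the purpose, and we do not claim that such graphs are typical.

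All results concern conditional independence oracles. Parametric assumptions can give more. So may causal sufficiency of $V$, since Proposition 1 introduces bidirected edges. We have not optimised the block sizes in Propositions 2–4, and an exact characterisation for designs with very small blocks remains open.

## Appendix A. Terminology

**Diagrams.** A diagram has directed and bidirected edges and no directed cycle. A pair of nodes may carry one edge of each type. A DAG is a diagram without bidirected edges. The sets $\mathrm{an}(v)$ and $\mathrm{de}(v)$ of ancestors and descendants include $v$.

**Walks and treks.** A walk may repeat nodes, and a path may not. An interior occurrence of a node is a *collider* if both adjoining edges have an arrowhead at it. A *trek* is a path without colliders. Every node on a trek is an ancestor of one of its endpoints. A trek is either directed or has arrowheads at both ends.

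**Separation.** Distinct nodes $a,b\notin Z$ are *m-connected* given $Z$ if some path between them has all its colliders in $\mathrm{an}(Z)$ and all its non-colliders outside $Z$. Equivalently, some walk between them has all its colliders in $Z$ and all its non-colliders outside $Z$ (Koster, 2002). Otherwise we write $a\perp b\mid Z$.

**Latent projection.** The diagram $G_W$ contains $a\to b$ if $G$ has a directed path from $a$ to $b$ with interior outside $W$. It contains $a\leftrightarrow b$ if $G$ has a trek between them with arrowheads at both ends and interior outside $W$.

Projections compose, and they preserve ancestral relations and m-separations among the retained nodes (Richardson et al., 2023). The projection $G_W$ depends only on the subgraph induced by $\mathrm{an}(W)$. For the MAG associated with a diagram, see Richardson and Spirtes (2002).

## Appendix B. Proofs

When $G'$ matches $G$, we write $\mathrm{an},\mathrm{de}$ for $G$ and $\mathrm{an}',\mathrm{de}'$ for $G'$. A separation statement about a co-measured set has the same truth value in both diagrams. We use this without further comment.

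### B.1 The limits

The relation $\preceq$ is reflexive and transitive, and $a\rightsquigarrow b$ implies $a\preceq b$. Both relations depend only on the blocks of their arguments. Both hold if $a,b$ are co-measured and $\tau(a)\le\tau(b)$.

**Lemma 1.**

(a) If $x\preceq v$ and $x'\preceq v$, then $x$ and $x'$ are comparable.

(b) If $a\preceq b$, then $a\rightsquigarrow c_1\rightsquigarrow\dots\rightsquigarrow c_m=b$ for some $c_1,\dots,c_m$ with $1\le m\le T$.

*Proof.* (a) Suppose that $\tau(x)\le\tau(x')$. Joining the two chains at $v$ gives $x\preceq x'$.

(b) If $\tau(a)=\tau(b)$, then $a\rightsquigarrow b$. Otherwise take a chain showing $a\preceq b$, and let $c$ be its last member with $\tau(c)<\tau(b)$. Then $a\preceq c\rightsquigarrow b$. Induction gives $m\le\tau(b)-\tau(a)+1$. ∎

**Proof of Proposition 1.** Fix a topological order $<$ of $G$ that refines $\tau$. For $v\in V$, let $F(v)$ be the set of variables joined to $v$ by a chain within $\{x:x\ge v\}$. Put
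$$N(v)=\{u<v: u\text{ is co-measured with a member of }F(v)\},\qquad K(v)=N(v)\cup\{v\}.$$
These sets have three properties.

- Each $u\in N(v)$ satisfies $u\rightsquigarrow v$.
- Each $V_i$ is contained in $K(\max V_i)$.
- If $N(v)\ne\emptyset$ and $v'=\max N(v)$, then $F(v)\subseteq F(v')$, and hence $N(v)\subseteq K(v')$.

Define $G^\circ$ by giving each $v$ exactly those edges to smaller variables that it has in $G_{K(v)}$. Then $<$ is topological for $G^\circ$, and $G^\circ$ satisfies condition 1. We show by induction along $<$ that $G^\circ_{K(v)}=G_{K(v)}$.

In either diagram, a trek between members of $N(v)$ contains only nodes smaller than $v$. So the edges within $N(v)$ are those of the projections onto $N(v)$. These agree by the third property and the induction hypothesis.

Now take a trek of $G^\circ$ from $u\in N(v)$ to $v$ with interior outside $K(v)$. The node next to $v$ is smaller than $v$, so it lies in $N(v)$. The trek is therefore a single edge, and the edges at $v$ agree by construction. This completes the induction. By the second property, $G^\circ_{V_i}=G_{V_i}$ for all $i$.

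Obtain $G^*$ by adding bidirected edges between all incomparable pairs. Every ancestor $x$ of $V_i$ in $G^\circ$ satisfies $x\preceq\max V_i$. By Lemma 1(a), no added edge joins two ancestors of $V_i$. Hence $G^*_{V_i}=G_{V_i}$ for all $i$, and $G^*$ matches $G$. ∎

### B.2 Attaining the limits

The following rules are standard; compare Claassen and Heskes (2011).

**Lemma 2.** In any diagram:

(a) If $y\perp y'\mid x$, then $x$ lies on every collider-free walk between $y$ and $y'$. In particular, $\mathrm{an}(y)\cap\mathrm{an}(y')\subseteq\mathrm{an}(x)$.

(b) If $y\perp y'\mid x$ and $y\not\perp y'$, then $x\in\mathrm{an}(y)\cup\mathrm{an}(y')$.

(c) If $x\not\perp u$ and $x\perp z$, then $u\notin\mathrm{an}(z)$.

*Proof.* A collider-free walk avoiding $x$ connects given $x$. This gives the first part of (a). For the second part, join two directed paths from a common ancestor. For (b), apply (a) to a trek. For (c), a trek from $x$ to $u$ followed by a directed path to $z$ would be collider-free. ∎

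A *tripod* at a node $u$ of a DAG $G$ consists of two parents $i,i'$ of $u$ and an ordered list of triples $X=(x_1,x_2,x_3)$, with all these nodes distinct. We require the following.

- For each $l\in\{1,2,3\}$, the node $u$ followed by the $l$-th members of the triples is a directed path, called a *leg*.
- Any two nodes of the tripod are joined by exactly one path in $G$.
- Call two sets *neighbours* if their union is co-measured. Then $\{u,i,i'\}$ and the triples form a connected system under this relation.

**Lemma 3.** If $G$ has a tripod at $u$ and the diagram $G'$ matches $G$, then every triple $X$ satisfies
$$\mathrm{an}'(x_l)\cap\mathrm{an}'(x_m)=\mathrm{an}'(u)\qquad\text{for all }l\ne m.$$
In particular, $u\in\mathrm{an}'(x_l)$, and by acyclicity $x_l\notin\mathrm{an}'(x_m)$.

*Proof.* Call a triple *good* if it satisfies the displayed equation. All separation statements below are read off the unique paths in $G$.

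Let $X$ be a neighbour of $\{u,i,i'\}$. From $i'\not\perp u$ and $i'\perp i$ we get $u\notin\mathrm{an}'(i)$. From $i\not\perp x_l$ and $i\perp x_l\mid u$ we then get $u\in\mathrm{an}'(x_l)$. Since $x_l\perp x_m\mid u$, Lemma 2(a) shows that $X$ is good.

Now let $X$ and $Y$ be neighbouring triples, with $X$ listed first. We show that if one is good, then so is the other. We have $y_l\perp y_m\mid x_l$ for all $l\ne m$, so
$$\mathrm{an}'(y_l)\cap\mathrm{an}'(y_m)\subseteq\mathrm{an}'(x_l)\cap\mathrm{an}'(x_m).$$
It suffices to prove $x_l\in\mathrm{an}'(y_l)$ for each $l$, since this gives equality.

If $X$ is good, then $x_l\notin\mathrm{an}'(x_m)$. As $y_l\not\perp x_m$ and $y_l\perp x_m\mid x_l$, Lemma 2(b) gives $x_l\in\mathrm{an}'(y_l)$.

If $Y$ is good, choose directed paths $\pi_1,\pi_2,\pi_3$ in $G'$ from $u$ to $y_1,y_2,y_3$. Suppose that $x_l$ is not on $\pi_l$. By Lemma 2(a), it lies on both other paths. It is then a proper descendant of $u$ and, since $Y$ is good, an ancestor of $u$. This is impossible, so $x_l\in\mathrm{an}'(y_l)$.

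The system is connected, so all triples are good. ∎

**Proof of Proposition 2.** Necessity follows from Proposition 1 and the transitivity of $\preceq$.

For sufficiency, take a chain showing $a\preceq b$. Choose two further variables $i,i'$ in the block of $a$. Choose one triple in each other block visited by the chain, so that $b$ belongs to one of them. List the triples by tier. Let $G$ be the resulting tripod at $a$, with all other variables isolated. It is tiered, and Lemma 3 gives $a\in\mathrm{an}'(b)$ for every matching $G'$. ∎

The next lemma contains the main construction. In it, $\mathrm{pa}$ denotes parents in $D$.

**Lemma 4.** Let the design be connected, and let $D$ be a tiered DAG on $C\subseteq V$. Suppose that for each $c\in C$:

- (A1) there is a variable $y_c$ with $c\preceq y_c$ such that $\mathrm{pa}(c)\cup\{y_c\}$ is co-measured;
- (A2) no parent of $c$ is an ancestor of another parent of $c$.

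Suppose also that each block has at least $28|C|$ variables outside $C$. Then there is a tiered DAG $G$ on $V$ such that, for every diagram $G'$ matching $G$:

- every edge of $D$ is an edge of $G'$;
- every edge of $G'_C$ that is not in $D$ is a bidirected edge between incomparable variables.

*Proof.* **Construction.** Start from $D$. All nodes added below are previously unused variables, and triples are always listed by tier.

1. Give each $c\in C$ a child $c^*$ in its own block. Call the nodes $c$ and $c^*$ *marked*.
2. Give each marked node $m$ two *tracers*. A tracer is a tripod whose centre and two parents lie in one block of the earliest tier, and which has one triple in every block. Add an edge into $m$ from the first member of the triple in the block of $m$. Call the two resulting parents $i_m$ and $i'_m$.
3. Add a tripod at each $c^*$, with parents $i_{c^*},i'_{c^*}$ and one triple in every block whose members $y$ satisfy $c\preceq y$. Call the members of these triples the *probes* of $c$.

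Leave all other variables isolated. The result $G$ is a tiered DAG. It uses at most $1+4\cdot6+3=28$ new variables per block for each $c$.

Let $\Gamma(c)$ consist of $c$, $c^*$, their four tracers and the probes of $c$. It is a tree attached to the rest of $G$ only at $c$, so the tripods have the required unique paths. The triples of a tracer form a connected system because the design is connected. The probe triples do so because every member $x$ of a chain showing $c\preceq y$ satisfies $c\preceq x$.

By (A1), $c\in\mathrm{de}(d)$ implies $d\preceq c$ for $c,d\in C$. Moreover, if $d\in C\setminus\mathrm{de}(c)$, then in $G$
$$p\perp z\mid\mathrm{pa}(c)\qquad\text{for all }p\in\Gamma(c),\ z\in\Gamma(d)\setminus\mathrm{pa}(c).\tag{1}$$
Indeed, a path from $p$ to $z$ leaves $\Gamma(c)$ along an edge of $D$. If it moves to a parent of $c$, it is blocked there. If it moves to a child, then it has a collider in $\mathrm{de}(c)$, because $z\notin\mathrm{de}(c)$. That collider is not an ancestor of $\mathrm{pa}(c)$.

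Now let $G'$ match $G$.

**Step 1: marked nodes gain no descendants.** Consider a tracer of $m$ with centre $r$, and let $X$ be its triple in the block of $m$. We have $m\not\perp x_2$ and $m\perp x_2\mid x_1$, while $x_1\notin\mathrm{an}'(x_2)$ by Lemma 3. So $x_1\in\mathrm{an}'(m)$, and hence $r\in\mathrm{an}'(m)$. In particular, $i_m\in\mathrm{an}'(m)$.

Let $z\in\mathrm{de}'(m)$, and choose $t\ne z$ from the tracer's triple in the block of $z$. In $G'$ the nodes $z$ and $t$ have the common ancestor $r$, so $z\not\perp t$. In $G$, a node connected to $t$ given the empty set lies in the tracer or in $\mathrm{de}(m)$. This applies to both tracers of $m$, which are disjoint. Therefore
$$\mathrm{de}'(m)\subseteq\mathrm{de}(m)\qquad\text{for every marked }m.\tag{2}$$

**Step 2: paths to the probes.** We have $i_c\not\perp c^*$ and $i_c\perp c^*\mid c$, while $c\notin\mathrm{an}'(i_c)$ by (2). So $c\in\mathrm{an}'(c^*)$. By Lemma 3, each probe of $c$ is then reached in $G'$ by a directed path from $c$ through $c^*$.

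Such a path meets $C$ only in $c$. By (2), no node of $C$ follows $c^*$. A node $e\in C$ before $c^*$ satisfies $e\in\mathrm{de}(c)$ and $c^*\in\mathrm{de}(e)$, which forces $e=c$.

**Step 3: no further edges.** Take an edge of $G'_C$ that is directed, or is bidirected with comparable ends. We can name its ends $d$ and $c$ so that it has an arrowhead at $c$, with $d\preceq c$ and $d\notin\mathrm{de}(c)$. For a directed edge this follows from (2). For a bidirected edge, let $d$ be the ancestor in $G$ if one end is an ancestor of the other, and otherwise use comparability.

Let $p$ be a probe of $c$ in the block of $y_c$.

Suppose that $d\notin\mathrm{pa}(c)$. Since $d\preceq y_c$, that block also contains a probe $q$ of $d$. Extend the trek underlying the edge by the paths of Step 2. This gives a collider-free walk from $q$ to $p$ that avoids $\mathrm{pa}(c)$. The set $\{p,q\}\cup\mathrm{pa}(c)$ is co-measured, so this contradicts (1).

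Suppose that $d\in\mathrm{pa}(c)$ and the edge is bidirected. By (A2),
$$i_d\perp e\qquad\text{for all }e\in\mathrm{pa}(c)\setminus\{d\}.\tag{3}$$
So a directed path of $G'$ from $i_d$ to $d$, which exists by Step 1, contains no other parent of $c$. The walk $i_d\to\cdots\to d\leftrightarrow c\to\cdots\to p$, with the edge replaced by its trek, connects given $\mathrm{pa}(c)$. This again contradicts (1). Hence the edge belongs to $D$.

**Step 4: the edges of $D$ are present.** Let $d\to c$ be an edge of $D$, so that (3) holds. Let $p_1,p_2$ be two probes of $c$ in the block of $y_c$.

Since $i_d\not\perp p_l$, there is a trek between them in $G'$. By (1) it contains a parent of $c$, and by (3) this parent is $d$. As $d\notin\mathrm{an}'(i_d)$, we get $d\in\mathrm{an}'(p_l)$ for $l=1,2$. Lemma 3 now gives $d\in\mathrm{an}'(c^*)$.

Take a tracer of $d$, with centre $r$, and a member $t$ of its triple in the block of $c$. Then $G'$ has a collider-free walk
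$$t\leftarrow\cdots\leftarrow r\to\cdots\to d\to\cdots\to c^*.$$
Every path of $G$ from $t$ to $c^*$ ends with $c\to c^*$, so $t\perp c^*\mid c$. Hence the walk contains $c$. By (2), neither $t$ nor $d$ lies in $\mathrm{de}'(c)$. So $c$ occurs after $d$, and $d\in\mathrm{an}'(c)$.

Finally, suppose that a directed path of $G'$ from $d$ to $c$ has an interior node $z$. By (2), $z\in\mathrm{de}(d)$. So $z$ is $e$, or $e^*$, or a probe of $e$, for some $e\in C\cap\mathrm{de}(d)$. In the last two cases $c\in\mathrm{de}'(e^*)$, contrary to (2). If $z=e$, then (2) gives $c\in\mathrm{de}(e)$. So $D$ has a directed path from $d$ to $c$ through $e$, contrary to (A2). Hence $d\to c$ is an edge of $G'$. ∎

**Proof of Proposition 3.** Necessity follows from Proposition 1. For sufficiency, apply Lemma 4 to the single edge $a\to b$. Condition (A1) holds for $b$ because $a\rightsquigarrow b$, and for $a$ with $y_a=a$. ∎

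**Proof of Proposition 4.** If $G$ establishes $\Phi$, then $G^*_W\in\Phi$ for the diagram $G^*$ of Proposition 1. This projection is normal.

Conversely, let $H$ be normal. We construct a DAG that establishes $\{H\}$. For $a\preceq b$, take $c_1,\dots,c_m$ from Lemma 1(b). A *line* from $a$ to $b$ is a path $a\to c_1'\to\dots\to c_m'\to b$, where $c_j'$ is an unused variable in the block of $c_j$.

Build $D$ from the node set $W$ as follows. For each edge $a\to b$ of $H$, add a line from $a$ to $b$. For each edge $a\leftrightarrow b$, add an unused variable $u$ of the earliest tier, and lines from $u$ to $a$ and to $b$. These lines exist because the design is connected.

Then $D$ is a tiered DAG with $D_W=H$. Its node set $C$ satisfies
$$|C|\le|W|+\tbinom{|W|}{2}(3T+1)\le2T|W|^2,$$
so each block has at least $29|C|$ variables.

A node outside $W$ has at most one parent, related to it by $\rightsquigarrow$. The parents of $w\in W$ lie in the block of $w$ and have no other child. So (A1) and (A2) hold.

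Take $G$ from Lemma 4, and let $G'$ match it. Then $G'_C$ is $D$ together with some bidirected edges between incomparable variables. On projecting to $W$, such an edge $d\leftrightarrow c$ can only produce edges $w\leftrightarrow w'$ with $d\preceq w$ and $c\preceq w'$. If $w$ and $w'$ were comparable, then $d$ and $c$ would be comparable by transitivity and Lemma 1(a). So $w\leftrightarrow w'$ already belongs to $H$, and $G'_W=H$. ∎

### B.3 The size of the overlap

**Proof of Proposition 5.** In part 1, every variable of $A$ is incomparable with every variable of $B$. By Proposition 1, the empty diagram on $W$ is not establishable. For the other parts, write $W\cap B=\{w_1,\dots,w_k\}$.

**Lower bounds.** Let $a,a'\in W\cap A$ be distinct, and let $H$ have the edges $a\to w_1,\dots,a\to w_k$ and no others. Suppose that $G$ establishes $\{H\}$, so that $G_W=H$. By Proposition 1 we may assume that all directed edges of $G$ satisfy $\rightsquigarrow$.

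Choose directed paths $\pi_j$ in $G$ from $a$ to $w_j$ with interiors outside $W$. They share only $a$, since $H$ has no bidirected edge.

*Part 2.* There is no directed edge from $A$ to $B$, so each $\pi_j$ meets $S$. If $|S|\le k$, then every node of $S$ is an ancestor of some $w_j$. So $a'$ has no descendant in $S$, and hence none in $V_2$. Also $w_1$ has no descendant in $V_1$. Adding $a'\leftrightarrow w_1$ therefore changes neither $G_{V_1}$ nor $G_{V_2}$, but it changes $G_W$. This is a contradiction, so $|S|\ge k+1$.

*Part 3.* The paths $\pi_j$ lie in $A\cup B$. Let $v_j$ be the first node of $\pi_j$ in $B$. Let $Q_j$ be the set of nodes of $S$ reached from $v_j$ by a directed path with interior in $B$. Each $Q_j$ is a clique in the graph formed by the bidirected edges of $G_{V_1}$ within $S$.

For $j\ne l$, consider adding $v_j\leftrightarrow v_l$ to $G$. This creates $w_j\leftrightarrow w_l$ in $G_W$. It does not change $G_{V_2}$, which already contains $v_j\leftrightarrow v_l$ through $a$. In $G_{V_1}$ it can only create bidirected edges between $Q_j$ and $Q_l$. The new diagram cannot match $G$, so $Q_j\cup Q_l$ is not a clique.

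Hence $Q_1,\dots,Q_k$ extend to $k$ distinct maximal cliques. A graph on $s$ nodes has at most $3^{s/3}$ maximal cliques (Moon and Moser, 1965). So $|S|\ge3\log_3k$.

**Construction for the upper bounds.** Given a tiered diagram $H$ on $W$, form a DAG $D$ as follows.

1. Replace each bidirected edge by a new common parent. Place it in $B$ if both ends lie in $B$, and in $A$ otherwise.
2. Add new nodes $a_0,\dots,a_k\in A$ and a set $R=\{b_0,\dots,b_k\}$ of new nodes. Take $R=S$ in part 2 and $R\subseteq B$ in part 3.
3. Redirect every edge from $A$ into $w_j$ so that it ends at $a_j$. Add $a_j\to b_j$ for $j\ge0$, and $b_j\to w_j$ for $j\ge1$.
4. Make $a_0$ a child of all other nodes of $D$ in $A$.

Then $D_W=H$. Write the node set of $D$ as a disjoint union $C=C_A\cup R\cup C_B$, where $C_A=C\cap A$. Fix a topological order $<$ of $D$ that lists these three sets in turn. Again $\mathrm{pa}$ denotes parents in $D$.

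To obtain $G$, give each $c\in C\setminus S$ two further parents $i_c,i'_c$ in its own tier, with no other edges. We call them *private* parents.

In part 3, also put $q=\lceil\log_3(k+1)\rceil$ and $S=\{1,\dots,q\}\times\{0,1,2\}$. Choose distinct words $\sigma_0,\dots,\sigma_k\in\{0,1,2\}^q$, and make $b_j$ a parent of each member of
$$S_j=\{(t,\sigma_j(t)):1\le t\le q\}.$$

All remaining variables are isolated. The construction uses $O(|W|^2)$ variables. Let $G'$ be a tiered diagram matching $G$. It suffices to show that $G'_C=D$.

**Step 1: two facts about $d\in C\setminus S$.**

(F1) If $e\in C$ is in the tier of $d$ and $e\in\mathrm{de}'(d)$, then $e\in\mathrm{de}(d)$.

Indeed, Lemma 2(c) gives $i_d\not\perp e$.

(F2) $G'$ has a trek from $i_d$ to $d$ that has an arrowhead at $d$ and contains no other node of $C$ co-measured with $d$.

A trek exists because $i_d\not\perp d$. It has an arrowhead at $d$ because $i'_d\not\perp d$ and $i'_d\perp i_d$ give $d\notin\mathrm{an}'(i_d)$. Suppose that it contains $e\in C\setminus\{d\}$ co-measured with $d$. Then $i_d\not\perp e$, so $e\in\mathrm{de}(d)$. Thus $i'_d\not\perp e$, and $e\notin\mathrm{an}'(i_d)$ by Lemma 2(c). So $e\in\mathrm{an}'(d)$. Both diagrams are tiered, so $e$ and $d$ share a tier. Now (F1) gives $d\in\mathrm{de}(e)$, a contradiction.

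**Step 2: pairs seen in one dataset.** Let $d<c$, with $\{c,d\}\cup\mathrm{pa}(c)$ co-measured.

If $d\notin\mathrm{pa}(c)$, then $d\perp c\mid\mathrm{pa}(c)$ excludes every edge between them in $G'_C$.

If $d\in\mathrm{pa}(c)$, then $c\to d$ is excluded by the tiers or by (F1). If moreover $d\notin S$, then $d\leftrightarrow c$ is excluded too. Together with (F2), it would contradict $i_d\perp c\mid\mathrm{pa}(c)$.

This excludes all edges outside $D$, except possibly:

- in part 3, edges between $R$ and $C_A\cup R$;
- edges between $C_A$ and $C_B$;
- in part 2, the edges $b_j\leftrightarrow w_j$.

**Step 3: decoding, in part 3.** Let $s\in S_j$. We have $i_{b_j}\not\perp s$ and $i_{b_j}\perp s\mid R$, while $i_{b_j}\perp b_l$ for $l\ne j$. So a trek of $G'$ between $i_{b_j}$ and $s$ contains $b_j$. As $b_j\notin\mathrm{an}'(i_{b_j})$, there is a directed path in $G'$ from $b_j$ to $s$. By the tiers, it avoids $A$.

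Put $L=\{a_0,\dots,a_k\}$. Suppose that $Z\subseteq L$ contains $a_m$ for every parent $b_m$ of $s$. In $G$, no node of $B\cup S$ is an ancestor of $Z$. So given $Z$, the node $s$ is connected only to descendants of its parents and to their private parents. It is therefore separated from each node of $A\setminus Z$, and from each $s'\in S$ with which it shares no parent. These statements lie in $V_1$, and they exclude the following edges of $G'_C$.

- *Any edge between $b_j$ and $b_l$.* Choose $t$ with $\sigma_j(t)\ne\sigma_l(t)$. The edge would connect $(t,\sigma_j(t))$ and $(t,\sigma_l(t))$ given $L$, but these nodes share no parent.
- *Any edge between $b_j$ and $d\in C_A\setminus\{a_j\}$.* Choose $s\in S_j$, taking $s\notin S_l$ if $d=a_l$. The edge would connect $d$ and $s$ given $L\setminus\{d\}$.
- *The edge $a_j\leftrightarrow b_j$.* By (F2), it would connect $i_{a_j}$ and any $s\in S_j$ given $L$.

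The edge $b_j\to a_j$ is excluded by the tiers.

**Step 4: the edges within $C_1=C_A\cup R$ are present.** By the tiers and Step 2, no directed edge of $G'_C$ leads from $C_B$ into $C_1$. So $G'_{C_1}$ is the subgraph of $G'_C$ induced by $C_1$. By Steps 2 and 3, it is a subgraph of $D$.

If an edge $d\to c$ of $D$ within $C_1$ were missing, then $d\perp c\mid\mathrm{pa}(c)\setminus\{d\}$ would hold in $G'$ but not in $G$. So the edge is present whenever $\{c\}\cup\mathrm{pa}(c)$ is co-measured.

This leaves the edges $a_j\to b_j$ in part 3. If one were missing, then $b_j$ would be isolated in $G'_{C_1}$. That is impossible, since $b_0\not\perp b_l$ for every $l\ge1$.

**Step 5: the remaining edges.** Let $c\in C_B$. The statement $b_0\perp c\mid\mathrm{pa}(c)$ holds in $G$ and lies in $V_2$.

By Step 4, each $d\in C_A$ has a directed path to $b_0$ in $G'_C$ within $C_A\cup\{b_0\}$. An edge between $d$ and $c$ would therefore contradict this statement. So would an edge $b_j\leftrightarrow w_j$, for $c=w_j$, through the path
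$$b_0\leftarrow a_0\leftarrow a_j\to b_j\leftrightarrow w_j.$$

Hence $G'_C$ is a subgraph of $D$. For $c\in C_B$, the set $\{c\}\cup\mathrm{pa}(c)$ lies in $V_2$, so the argument of Step 4 shows that all edges into $c$ are present. Thus $G'_C=D$, and $G'_W=H$. ∎
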